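# The Limits of Row Sums in Approximating the Maximum Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; quadratic assignment problem; lower bound

## 1 Introduction

An instance of MAXIMUM QUADRATIC ASSIGNMENT consists of two symmetric nonnegative $n\times n$ matrices with zero diagonals: weights $A=(a_{uv})$ between *vertices* and distances $B=(b_{pq})$ between *points*. We seek a bijection $\pi$ from vertices to points that maximizes $\sum_{u<v}a_{uv}b_{\pi(u),\pi(v)}$. Throughout, $B$ satisfies the triangle inequality (TI), and distinct points may be at distance zero. The formulation in [2] also allows a linear term. As in [7], we take that term to be zero.

Arkin, Hassin and Sviridenko [2] gave a $\frac14$-approximation. The best published ratio we know of is $\frac{e-1}{2e}\approx0.316$, obtained by Nagarajan and Sviridenko [7] with linear programming. A striking feature of the algorithm of [2] is that it reads only $n$ numbers from $A$, the row sums or *degrees* $d_u=\sum_v a_{uv}$. This note asks how far such an algorithm can be improved.

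A *degree algorithm* is a randomized algorithm, of any running time, whose output distribution depends only on $B$ and the degrees. We call it *fair* if it has the same form as the algorithm of [2]. That is, it chooses a maximum weight or greedy matching of the points and a tentative bijection, both possibly at random. It then exchanges the two vertices on each matching edge, independently with probability $\frac12$. (A greedy matching repeatedly takes a longest pair of unmatched points.) Ratios refer to expected weight. We prove the following.

- No degree algorithm has ratio above $\frac{49}{104}<0.472$, and no fair one has ratio above $\frac7{16}=0.4375$. Both bounds hold for points on a line and need no complexity assumption.
- For points on a line, a fair algorithm attains $\frac7{16}$. This is therefore the exact limit of fair algorithms on a line.
- The same algorithm has ratio $\frac13$ for every $B$ with TI and runs in $O(n^2\log n)$ time. This improves on [7] using only the degrees.
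- A second polynomial degree algorithm, which is not fair, attains $\frac7{16}-O(\varepsilon)$ under TI provided that a few vertices or points do not dominate the instance. Let $D$ be the largest distance, $\Delta$ the largest degree, and $1/\varepsilon$ an integer. It suffices that $2\varepsilon^{-3}$ disjoint pairs of points are at distance at least $(1-\varepsilon)D$, or that $\Delta D$ is at most $\varepsilon^4/2$ times the optimum.

We do not determine the best ratio of unrestricted degree algorithms. It lies between $\frac13$ and $\frac{49}{104}$ in general. Under either condition of the last item it lies between $\frac7{16}-O(\varepsilon)$ and $\frac{49}{104}$.

## 2 Special cases and related problems

In GENERALIZED MAXIMUM LINEAR ARRANGEMENT the points are reals $x_1\le\dots\le x_n$ and $b_{pq}=|x_p-x_q|$. Hassin and Rubinstein [4] give a $\frac13$-approximation. We call a degree algorithm for this problem *coordinate-free* if its left-to-right order of the vertices depends only on the degrees. The greedy version of [2] has this property, and so does our $\frac7{16}$-approximation. We show that no such algorithm, fair or not, exceeds $\frac{65}{146}<0.446$.

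In MAXIMUM LINEAR ARRANGEMENT $x_p=p$, and [2] obtains $\frac12$. No degree algorithm does better (see Section 3).

In MAX CUT WITH GIVEN SIZES every $x_p$ is 0 or 1. With access to all of $A$, [1] obtains $\frac12$. Our main examples are of this kind, so the degrees do not suffice to match [1].

In MAX DIRECTED CUT, Feige and Jozeph [3] study algorithms that place each vertex independently according to its weighted in-degree and out-degree, and give nearly tight bounds for them. This is the closest earlier study of degree information that we know of.

For algorithms that read all of $A$, the reduction of [6], with distances 1 and 2, excludes a polynomial $(\frac12+\varepsilon)$-approximation under TI unless $NP\subseteq BPQP$.

Our algorithms borrow three ideas. The matching and the random exchanges come from [2]. The passage from a greedy matching to the weight covered by prefixes of a vertex order follows [7]. The random order is Tillé's elimination procedure from survey sampling [8], applied with sizes $1/d_u$.

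## 3 Examples

We write $apx$ for the expected weight produced by the algorithm under discussion and $opt$ for the optimal weight. An *edge* of $A$ is a pair with $a_{uv}>0$, and $z_+=\max\{z,0\}$.

**Theorem 1** *Even when all points have coordinate 0 or 1 on a line, the ratio of a degree algorithm is*

*(a) at most $\frac{49}{104}$;*

*(b) at most $\frac{65}{146}$ if it is coordinate-free;*

*(c) at most $\frac7{16}$ if it is fair.*

**Proof:** We construct a random matrix $A$ whose degrees are not random. Fix an integer $r\ge2$ and a rational $\beta\ge0$. Let $h\to\infty$ through values that make the sizes below integral, and put $k=h^2$. The vertices form three classes $H$, $X$ and $Z$, of sizes $h$, $rk$ and $k^2$.

Partition $H$ uniformly at random into $H_0,H_1,H_2$, with sizes in the proportion $(r-1):\beta:\beta$. Independently, choose a uniformly random set $S\subset X$ of size $k$. Spread weight evenly over each of three complete bipartite graphs:

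- total weight $\beta k$ between $H_1$ and $H_2$;
- total weight $(r-1)k$ between $H_0$ and $X\setminus S$;
- total weight $k$ between $S$ and $Z$.

The degrees are $(r-1+2\beta)k/h$ on $H$, $1$ on $X$, and $1/k$ on $Z$. Hence the output of a degree algorithm is independent of our random choices, and it suffices to bound its weight on average over $A$.

Put $\kappa=k+|H_0|+|H_1|$ *far* points at coordinate 1 and all other points at 0. Note that $\kappa=(1+o(1))k$ and $2\kappa\le n$. Placing $S\cup H_0\cup H_1$ on the far points gives every edge length 1, so $opt=(r+\beta)k$.

Fix a bijection, and let $\xi,\eta,\zeta$ be the fractions of $H,X,Z$ that it places on far points. Then $\eta\le\frac1r+o(1)$ and $\zeta=o(1)$. On average over $A$, the three weights are spread evenly over the pairs inside $H$, over $H\times X$, and over $X\times Z$. The average weight of the bijection, divided by $k$, is therefore

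$$2\beta\xi(1-\xi)+(r-1)(\xi+\eta-2\xi\eta)+\eta+o(1).$$

The error is uniform over bijections. The main term is linear in $\eta$, so the expression is at most $\varphi(\xi)+o(1)$, where

$$\varphi(\xi)=2\beta\xi(1-\xi)+(r-1)\xi+\Big(1-\frac{2(r-1)}{r}\,\xi\Big)_+ .$$

For (a), take $r=3$ and $\beta=\frac43$. Then

$$\varphi(\xi)=\frac{49}{24}-\frac83\min\Big\{\Big(\xi-\frac58\Big)^2,\Big(\xi-\frac78\Big)^2\Big\}\le\frac{49}{24}.$$

Dividing by $opt/k=\frac{13}3$ gives $\frac{49}{104}$.

For (b), take $r=4$ and $\beta=\frac9{16}$. We also average over the instance and its mirror image, in which the far points are the $\kappa$ leftmost ones. The algorithm cannot distinguish the two. If an order places fractions $\xi$ and $\xi'$ of $H$ in its first and last $\kappa$ positions, then $\xi+\xi'\le1$. The function $\varphi$ is increasing, since its slope is at least $\frac32-\frac98$. Thus, for some $z\in[0,\frac12]$,

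$$\varphi(\xi)+\varphi(\xi')\le\varphi(\tfrac12+z)+\varphi(\tfrac12-z)=\frac{65}{16}-\frac94\min\Big\{z^2,\Big(z-\frac13\Big)^2\Big\}\le\frac{65}{16}.$$

Dividing by $2\,opt/k=\frac{146}{16}$ proves (b).

For (c), take $r=4$ and $\beta=0$. Every maximum weight or greedy matching pairs each far point with a point at 0. Fix the matching and the tentative bijection, and let $T$ be the set of $2\kappa$ vertices on these pairs.

An edge that misses $T$ gets length 0. An edge that meets $T$ gets expected length $\frac12$, unless its ends lie on the same pair. Every entry of $A$ has mean at most $1/h$, so these exceptions contribute at most $\kappa/h=o(k)$ on average. The average weight of the edges that meet $T$ is at most

$$3k+k\Big(\frac{2\kappa}{4k}+\frac{2\kappa}{k^2}\Big)=\Big(\frac72+o(1)\Big)k.$$

Hence the average of $apx$ is at most $(\frac74+o(1))k$, while $opt=4k$. ∎

These instances have $\kappa$ disjoint pairs at distance $D$, and $\Delta D=o(opt)$. For any fixed $\varepsilon$ and large $h$, they therefore satisfy both conditions stated in Section 1.

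Three smaller observations concern the results of [2] themselves.

First, with unfavorable ties, the ratio $\frac14$ is exact for both versions of that algorithm. For the maximum weight version, take the points $-1,-1,0,0,0,0,1,1$ and let $A$ consist of two disjoint unit edges, so that $opt=4$. Pairing each nonzero point with a zero is a maximum matching, and all assignments then tie. If both edges of $A$ run between the two pairs $(0,1)$, then $apx=1$.

For the greedy version, take three sites at mutual distance 1 holding 2, 2 and 4 points. Let $A$ consist of four disjoint unit edges, so that again $opt=4$. The greedy matching may join the first two sites twice, and all assignments tie. If two edges of $A$ run between these two pairs, then $apx=1$.

Second, the ratio $\frac12$ for MAXIMUM LINEAR ARRANGEMENT is optimal among degree algorithms. Let $A$ be a uniformly random perfect matching on $k$ fixed vertices, with $k$ even and $n=k^2$. Each gap between consecutive points separates at most $k^2/4$ pairs of these vertices. So any fixed order has average edge length at most $nk/(2k-2)$, whereas every edge can be given length at least $n-k$.

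Third, the proof in [2] compares $apx$ with an upper bound on $opt$ that depends only on $B$ and the degrees. No such proof can beat $\frac14$. Take vertex classes of sizes $k$ and $k^2$, with $k$ points at 1 and the rest at 0. Spreading weight $k$ evenly between the classes gives $opt=k$. Spreading weight $k/2$ evenly inside each class gives the same degrees, but $opt\le k/4+O(1)$. For this reason the next section compares the two solutions edge by edge.

## 4 Algorithms

We may assume that $A\ne0$. Let $V_+$ be the set of vertices of positive degree. For real $0\le s\le|V_+|$, define $\theta(s)\in[0,\Delta]$ by

$$\sum_{u\in V_+}\Big(1-\frac{\theta(s)}{d_u}\Big)_+=s,$$

and put $\theta(s)=0$ for $s>|V_+|$. The function $\theta$ is continuous and nonincreasing, with $\theta(0)=\Delta$. For $u\in V_+$ let $\sigma_u(s)=\min\{1,\theta(s)/d_u\}$. Our first algorithm is shown in Figure 1.

```
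Random_Order
  input    1. Degrees d_u.
           2. Matrix B satisfying TI.
  returns  A bijection from vertices to points.
  begin
    for s = 1,...,|V+|
      Choose v_s among the unchosen vertices of V+, taking u with
      probability ρ_u(s) := 1 − σ_u(s)/σ_u(s−1).
    end for
    Append the vertices of degree zero, obtaining v_1,...,v_n.
    Compute a greedy matching (p_1,q_1),...,(p_l,q_l), l = ⌊n/2⌋,
    with lengths w_1 ≥ ... ≥ w_l.
    for i = 1,...,l, independently
      Place (v_{2i−1},v_{2i}) on (p_i,q_i) or on (q_i,p_i),
      each with probability 1/2.
    end for
    if n is odd, place v_n on the remaining point.
  end Random_Order
```

*Figure 1: Algorithm Random_Order*

The first lemma is a known property of Tillé's procedure [8]. We include a proof for completeness.

**Lemma 1** *The random order is well defined. For every integer $0\le s\le n$ and distinct $u,v\in V_+$, the probability that neither is among $v_1,\dots,v_s$ is at most $\sigma_u(s)\sigma_v(s)$.*

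**Proof:** Consider step $s\le|V_+|$, and let $U=\{u:d_u>\theta(s-1)\}$. A vertex outside $U$ had probability zero in all earlier steps, so the $s-1$ chosen vertices lie in $U$. The number of unchosen vertices in $U$ is thus

$$|U|-(s-1)=\sum_{u\in U}\sigma_u(s-1).$$

Every $u\in U$ has the same value $\rho_u(s)=1-\theta(s)/\theta(s-1)$. The unchosen vertices of $U$ therefore have total probability $\sum_{u\in U}(\sigma_u(s-1)-\sigma_u(s))$. For $u\in V_+\setminus U$ we have $\sigma_u(s-1)=1$, so $\rho_u(s)=\sigma_u(s-1)-\sigma_u(s)$. The probabilities sum to $s-(s-1)=1$, as required.

If $u$ and $v$ are both unchosen before step $s$, they remain so with probability

$$1-\rho_u(s)-\rho_v(s)\le(1-\rho_u(s))(1-\rho_v(s)).$$

The product of these bounds telescopes to $\sigma_u(s)\sigma_v(s)$. For $s>|V_+|$ the probability in question is zero. ∎

By Lemma 1, the edges that meet $\{v_1,\dots,v_s\}$ have expected weight at least

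$$\mathrm{cov}(s)=\sum_{uv}a_{uv}\big(1-\sigma_u(s)\sigma_v(s)\big),$$

where the sum is over the edges of $A$. This function is defined and nondecreasing for all real $s\ge0$.

For an edge $uv$ put $m_{uv}=a_{uv}/\max\{d_u,d_v\}$. Since $\sum_v m_{uv}\le1$ for every $u$, the vector $m$ is a fractional matching. For a set $F$ of edges, $a(F)$ and $m(F)$ denote the corresponding sums.

**Lemma 2** *Let $s\ge0$, $\theta=\theta(s)$ and $0\le\gamma\le1$. Every set $F$ of edges satisfies*

$$\mathrm{cov}(s)\ge\theta s+\tfrac23a(F)-\theta m(F),\tag{1}$$

$$\mathrm{cov}(s)\ge\tfrac12\theta s+\gamma\big(\tfrac78a(F)-\theta m(F)\big).\tag{2}$$

**Proof:** Write $\sigma_u$ for $\sigma_u(s)$. Since $d_u\sigma_u=\theta$ whenever $\sigma_u<1$,

$$\sum_{uv}a_{uv}\big[\sigma_u(1-\sigma_u)+\sigma_v(1-\sigma_v)\big]=\sum_{u\in V_+}d_u\sigma_u(1-\sigma_u)=\theta s.\tag{3}$$

Consider an edge $uv$ with $d_u\ge d_v$. Put $x=\sigma_u$, $y=\sigma_v$ and $R=x(1-x)+y(1-y)$. Note that $a_{uv}x\le\theta m_{uv}$. Expansion gives

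$$1-xy-R=(1-x)(1-y)+(y-x)^2=\tfrac23-x+\big(x-\tfrac y2\big)^2+\tfrac34\big(y-\tfrac23\big)^2,$$

$$1-xy-\tfrac12R=1-\tfrac{x+y}2+\tfrac12(y-x)^2=\tfrac78-x+\tfrac12\big(y-x-\tfrac12\big)^2.$$

The first quantity is thus at least $(\frac23-x)_+$, and the second is at least $(\frac78-x)_+$. Use the lower bounds $\frac23-x$ and $\gamma(\frac78-x)$ on $F$, and the lower bound 0 elsewhere. Multiplying by $a_{uv}$, summing, and applying (3) gives (1) and (2). ∎

**Theorem 2** *For every $B$ with TI, Random_Order satisfies $apx\ge\frac13opt$.*

**Proof:** Fix the vertex order, and consider an edge whose earlier end is placed on the pair $(p_i,q_i)$. If the other end is on the same pair, the edge has length $w_i$. Otherwise, the location $z$ of the other end is independent of the $i$th coin, and $\frac12(b_{p_iz}+b_{q_iz})\ge\frac12w_i$ by TI. In both cases the expected length is at least $\frac12w_i$.

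Let $N(t)$ be the number of indices $i$ with $w_i>t$. Averaging over the order gives

$$apx\ge\frac12\int_0^\infty\mathrm{cov}(2N(t))\,dt.$$

Let $F_t$ be the set of edges that are longer than $t$ in a fixed optimal solution, so that $opt=\int_0^\infty a(F_t)\,dt$. By the greedy rule, every pair of points at distance greater than $t$ meets one of the first $N(t)$ matching edges. Hence $2N(t)$ vertices cover $F_t$, and $m(F_t)\le2N(t)$. Now (1) gives $\mathrm{cov}(2N(t))\ge\frac23a(F_t)$, and integration completes the proof. ∎

After the degrees are sorted, each value $\theta(s)$ and each choice of $v_s$ takes $O(n)$ operations. The running time is therefore dominated by the $O(n^2\log n)$ needed for the greedy matching.

On a line we use the greedy matching $(p_i,q_i)=(i,n+1-i)$. The algorithm is then both fair and coordinate-free, and it meets the bound of Theorem 1(c).

**Theorem 3** *For GENERALIZED MAXIMUM LINEAR ARRANGEMENT, Random_Order satisfies $apx\ge\frac7{16}opt$.*

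**Proof:** The weight of a solution is the sum over $k$ of $x_{k+1}-x_k$ times the weight of the edges crossing the gap between points $k$ and $k+1$. It suffices to treat each gap separately.

Fix $k$ and let $j=\min\{k,n-k\}$. The first $j$ matching edges cross the gap. So every edge that meets $\{v_1,\dots,v_{2j}\}$ crosses it with probability at least $\frac12$, and the expected crossing weight is at least $\frac12\mathrm{cov}(2j)$.

Let $F$ be the set of edges that cross the gap in an optimal solution. The $j$ vertices on the smaller side cover $F$, so $m(F)\le j$. By (2) with $\gamma=1$, we get $\frac12\mathrm{cov}(2j)\ge\frac7{16}a(F)$. ∎

Our last result carries the constant $\frac7{16}$ over to general distances, after the longest few are truncated. The greedy matching is replaced by a fractional matching adapted to the degrees.

**Theorem 4** *Let $B$ satisfy TI, let $1/\varepsilon\ge8$ be an integer, and suppose that $K=\varepsilon^{-3}\le n/2$. Let $\tau=w_K$ be the length of the $K$th edge of a greedy matching, and let $opt'$ be the optimum for the distances $\min\{b_{pq},\tau\}$. There is a polynomial degree algorithm with*

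$$apx\ge\tfrac7{16}(1-7\varepsilon)\,opt'.$$

*In particular, $apx\ge\frac7{16}(1-8\varepsilon)\,opt$ if $2K$ disjoint pairs of points are at distance at least $(1-\varepsilon)D$, or if $\Delta D\le\frac12\varepsilon^4opt$.*

**Proof:** Truncation preserves TI and does not increase any distance. For the first claim we may therefore replace $B$ by its truncation. The first $K$ greedy edges then form a matching $M_0$ whose edges all have the maximum length $\tau$.

*The fractional matching.* For a fractional matching $f$ on the points, let $f[t]$ be its total value on pairs longer than $t$. Let $G(s)=\int_0^s\theta(z)\,dz$, and choose $f$ to maximize

$$\int_0^\tau G\big(2(1-\varepsilon)f[t]\big)\,dt.$$

The integral is a sum of $O(n^2)$ terms, one for each interval between consecutive distances. Moreover,

$$G(s)=\max\Big\{\sum_{u\in V_+}d_u\big(y_u-\tfrac12y_u^2\big):\ y\ge0,\ \sum_u y_u\le s\Big\},$$

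since this maximum is attained at $y_u=1-\sigma_u(s)$ with Lagrange multiplier $\theta(s)$. Thus $f$ is found by a convex quadratic program, which can be solved exactly in polynomial time [5].

Put $s_t=2(1-\varepsilon)f[t]$. Fix an optimal solution of the truncated instance, and define $F_t$ as in the proof of Theorem 2. This solution carries $m$ to a fractional matching $f'$ on the points, with $f'[t]=m(F_t)$. The derivative of the objective at $f$ in the direction $f'-f$ is nonpositive, so

$$\int_0^\tau\theta(s_t)\big(f[t]-m(F_t)\big)\,dt\ge0.$$

Integrating (2) with $s=s_t$, $F=F_t$ and $\gamma=1-\varepsilon$ now gives

$$\int_0^\tau\mathrm{cov}(s_t)\,dt\ge\tfrac78(1-\varepsilon)\,opt'.\tag{4}$$

*The rounding.* Let $L=\varepsilon^{-2}$, and let $g=(1-\varepsilon)f+\varepsilon M_0$, where $M_0$ is identified with its incidence vector. Then $g$ is a fractional matching, and $2g[t]=s_t+2L$ for $0\le t<\tau$.

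Divide $(0,n]$ into intervals that are closed on the right. First come the pairs $e$ of points, from longest to shortest, each with an interval of length $2g_e$. Then each point $p$ gets an interval of length $1-\sum_{e\ni p}g_e$.

For $z$ in the interval of a pair $e$, let $\omega(z)=b_e$ and let $\mu_z$ be uniform on the two ends of $e$. For $z$ in the interval of a point $p$, let $\omega(z)=0$ and let $\mu_z$ be concentrated on $p$. The function $\omega$ is nonincreasing, and $\int_0^n\mu_z(p)\,dz=1$ for every $p$. By TI,

$$\sum_p\mu_z(p)\,b_{pq}\ge\tfrac12\omega(z)\quad\text{for every point }q.\tag{5}$$

Split the positions $1,\dots,n$ into consecutive blocks with sizes between $L$ and $2L-1$. For a block $I$ let $\nu_I(p)=\sum_{i\in I}\int_{i-1}^i\mu_z(p)\,dz$. Then $\sum_I\nu_I(p)=1$ and $\sum_p\nu_I(p)=|I|$. The algorithm proceeds as follows.

1. Each point $p$ independently joins one block, choosing $I$ with probability $\nu_I(p)$. Let $S_I$ be the set of points that join $I$.
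2. Independently for each block, pad the smaller of $I$ and $S_I$ with dummies to the size $Y_I=\max\{|I|,|S_I|\}$, and match the two sets by a uniformly random bijection.
3. Discard the dummies and fill the vacant positions arbitrarily with the unplaced points. Let $P_i$ be the point in position $i$.
4. Independently draw the order $v_1,\dots,v_n$ of Figure 1, and place $v_i$ on $P_i$.

Only $B$ and the degrees have been used.

*The expected weight.* Take positions $i<j$ in blocks $I$ and $J$, possibly equal, and take distinct points $p,q$. Condition on $p\in S_I$ and $q\in S_J$. Given the outcome of step 1, the probability that $P_i=p$ and $P_j=q$ is at least $1/(Y_IY_J)$.

Let $W$ count the points of $S_I$ other than $p$ and $q$. It is a sum of independent indicators, with mean and variance at most $|I|$. Since $Y_I\le|I|+2+|W-\mathbb EW|$, the conditional mean of $Y_I$ is at most

$$|I|+2+\sqrt{|I|}\le(1+3\varepsilon)|I|.$$

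The same argument applies to $J$. The function $1/(xy)$ is convex for $x,y>0$, so Jensen's inequality gives

$$\Pr[P_i=p,\ P_j=q]\ge\frac1{(1+3\varepsilon)^2}\cdot\frac{\nu_I(p)}{|I|}\cdot\frac{\nu_J(q)}{|J|}.$$

Multiply by $b_{pq}$ and sum. The terms with $p=q$ may be included because $b_{pp}=0$. By (5),

$$\mathbb E\,b_{P_i,P_j}\ge\frac{\omega(\max I)}{2(1+3\varepsilon)^2}.$$

If $t<\tau$ and $i\le\lceil s_t\rceil$, then $\max I\le s_t+2L=2g[t]$, and so $\omega(\max I)>t$. We apply this to the earlier end of each edge and average over the vertex order. By Lemma 1 and (4),

$$apx\ge\frac1{2(1+3\varepsilon)^2}\int_0^\tau\mathrm{cov}(\lceil s_t\rceil)\,dt\ge\frac7{16}\cdot\frac{1-\varepsilon}{(1+3\varepsilon)^2}\,opt'\ge\frac7{16}(1-7\varepsilon)\,opt'.$$

For the last claim, we return to the original distances and show that $opt'\ge(1-\varepsilon)opt$. Under the first condition, the greedy edges of length at least $(1-\varepsilon)D$ meet all $2K$ given pairs. There are thus at least $K$ such edges, so $\tau\ge(1-\varepsilon)D$, and truncation retains at least a $1-\varepsilon$ fraction of every distance. Under the second condition, we use the fact that every pair longer than $\tau$ meets $M_0$. Truncation therefore affects edges of total weight at most $2K\Delta$ in an optimal solution, and costs at most $2K\Delta D\le\varepsilon\,opt$. ∎
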